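# FAIR ON EVERY PATH: OPTIMAL GROUP-PRICE DISPARITY IN PRICING EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller who experiments with prices may have to show that customer groups received similar offers on average. The existing guarantee for random-shock experiments bounds mean squared disparity by $O(\tau+\log(eT)/T)$ at tolerance $\tau$, and gives no sublinear regret against the best fair prices. For each exploration exponent $\alpha\in(0,1/4]$, we give a horizon-free design whose disparity is at most $\max\{\tau,O(T^{-1+\alpha})\}$ on every path on which each group has a constant share of arrivals. No condition on the regression design is needed, and the slope-estimation rate is unchanged. With i.i.d. arrivals, regret against the best fair path in hindsight is $O(T^{1-2\alpha})$. We prove that at zero tolerance no horizon-free policy with this regret has a better disparity rate, even if it knows demand. We also determine the optimal rate when audits fall in a known window. At a single known audit time, two groups can be equalized exactly, while for three or more the optimal root-mean-square disparity is $\exp(-\Theta(T^{1-2\alpha}))$.

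## 1 INTRODUCTION

Random Shock Design (RSD) learns the price sensitivity of demand by perturbing prices with independent signs (Nambiar et al., 2019; Simchi-Levi & Wang, 2023). Anonymous (2026) asks that such an experiment also keep group-average prices close. Their algorithm, FRSD, pulls each price toward the market mean with a force set by a virtual queue. Their main result (Theorem 3 there) bounds the largest gap $\Delta_T$ between group averages by

$$\mathbb E[\Delta_T^2]\le C_1\tau+C_2\frac{\log(eT)}{T}. \tag{1}$$

It assumes bounded noise, a pathwise eigenvalue condition, and a constant share of arrivals for each group.

This bound leaves three questions open. For $\tau>0$ it permits disparity of order $\sqrt\tau$, so it does not certify the requested tolerance. For $\tau=0$ it has no matching lower bound. Finally, a constant price is perfectly fair, so a disparity rate is informative only alongside a revenue guarantee.

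We answer all three with a new design, barrier RSD (BRSD). It shifts each group's prices additively, which preserves personalization within groups, and it confines a signed queue to a slowly growing ball. We make three contributions.

1. We replace (1) by the pathwise bound $\Delta_T\le\max\{\tau,O(T^{-1+\alpha})\}$, under weaker assumptions and with the same estimation rate. For i.i.d. arrivals, regret against the fair benchmark is $O(T^{1-2\alpha})$. Thus $\alpha=1/4$ gives $O(\sqrt T)$ regret and $O(T^{-3/4})$ disparity at zero tolerance. In contrast, we show that zero-tolerance FRSD has linear regret whenever contexts affect the oracle price.
2. We give designs with smaller disparity when audits are known to occur during the last $m$ arrivals.
3. We prove matching lower bounds for all policies. They hold on every i.i.d. instance of our model in which the oracle price varies within some group.

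## 2 RELATED WORK

**Pricing experiments and fair pricing.** The shock estimator comes from Nambiar et al. (2019), and the trade-off between its error and regret from Simchi-Levi & Wang (2023). The closest work is Anonymous (2026). We take from it the model, the disparity measure, and the fair benchmark, including the description of that benchmark by clipped shifts and a common band. Other work on learning fair prices constrains prices or demands across groups (Cohen et al., 2025), expected offered and accepted prices (Xu et al., 2023), or prices for customers with similar utilities (Chen et al., 2023). Elmachtoub et al. (2026) study average-price parity offline. These papers do not address the optimal rate of realized group-average disparity.

**Runtime fairness.** Fairness shields monitor a sequence of decisions and intervene to control its empirical bias (Cano et al., 2024; 2026). Our acceptance test is a shield in this sense. Here we must also show that it intervenes rarely while demand is being learned.

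**Queue length and cost.** In queueing control, a backlog of order $B$ typically costs order $B^{-2}$ per period (Berry & Gallager, 2002; Neely, 2007). Yang et al. (2025) study a regret–queue trade-off in two-sided markets with unknown demand. Our polynomial rates reflect the Berry–Gallager law, and our drift arguments follow that literature. The queue here is a running covariance between group labels and prices. It must stay bounded under arbitrary arrivals while exploration continues.

## 3 PROBLEM SETUP

At arrival $t$ the seller sees a context $x_t\in[0,1]^d$ and a group $g_t\in\{1,\dots,K\}$, where $K\ge2$. It posts $p_t\in I=[\underline p,\overline p]$ and observes

$$D_t=bp_t+\gamma^\top\phi_t+\varepsilon_t,\qquad \phi_t=(x_t,\mathbf e_{g_t}),$$

where $\mathbf e_g$ is a standard basis vector. We choose the price unit so that $I$ has length one, and take $\tau\in[0,1]$. The oracle price is $o_t=-\gamma^\top\phi_t/(2b)$. Posting $p$ instead loses $|b|(p-o_t)^2$ in expected revenue.

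Let $N_g(t)$ count the arrivals of group $g$ through time $t$. For any sequence, such as $(p_j)$, write $\bar p_t$ for its mean through $t$ and $\bar p_{g,t}$ for its mean over group $g$. An unseen group is assigned the overall mean. The disparity is

$$\Delta_t=\max_{g,g'}|\bar p_{g,t}-\bar p_{g',t}|.$$

Fix $\pi_{\min}>0$. We say that *coverage holds at $T$* if $N_g(T)\ge\pi_{\min}T$ for all $g$.

The fair benchmark $\mathbf p^F$ minimizes $\sum_{t\le T}(p_t-o_t)^2$ over paths in $I^T$ with $\Delta_T\le\tau$. It knows demand and all arrivals in advance. The *fair regret* of a policy is

$$R_T=|b|\,\mathbb E\sum_{t=1}^T\big[(p_t-o_t)^2-(p^F_t-o_t)^2\big].$$

Let $\mathcal F_t$ be the history through $t$, including the seller's randomization, and let $\mathcal H_t=\sigma(\mathcal F_{t-1},x_t,g_t)$. We use two assumptions.

**(A1) Demand.** The slope lies in a known interval $[\underline b,\overline b]\subset(-\infty,0)$, and $\gamma$ lies in a known closed ball $\Gamma$. The noise satisfies $\mathbb E[\varepsilon_t\mid\mathcal H_t]=0$ and $\mathbb E[\varepsilon_t^2\mid\mathcal H_t]\le\sigma^2$. The seller's sign $\zeta_t\in\{-1,1\}$ is uniform and independent of $(\mathcal H_t,\varepsilon_t)$.

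**(A2) Random arrivals.** The pair $(x_t,g_t)$ is independent of $\mathcal F_{t-1}$ and has a fixed unknown law with $\pi_g:=\Pr(g_t=g)>\pi_{\min}$. The oracle price lies in $I$, and within each group it is interior with positive probability.

Assumption (A2) allows singular context distributions and benchmark prices on the boundary of $I$.

## 4 BRSD: DESIGN AND ANALYSIS

Fix $\alpha\in(0,1/4]$ and define

$$\delta_t=\tfrac14t^{-\alpha},\quad S_t=\sum_{j\le t}\delta_j^2,\quad B_t=t^\alpha,\quad \tau_t=(\tau-t^{-1/2})^+,\quad J_t=[\underline p+2\delta_t,\overline p-2\delta_t].$$

Note that $T^{1-2\alpha}/16\le S_T\le T^{1-2\alpha}/8$. BRSD starts from the following distributional form of the fair benchmark.

**Lemma 1 (Fair plan).** *Take a law of $(o,g)$ on $I\times\{1,\dots,K\}$ with group masses $\pi_g>0$, and put $F_g(r)=\mathbb E[\operatorname{Proj}(o+r,I)\mid g]$. There are shifts $s_g\in[-1,1]$ and a level $h\in I$ such that the means $z_g=F_g(s_g)$ satisfy*

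$$\sum_g\pi_gs_g=0,\qquad |z_g-h|\le\tau/2,\qquad s_g(z_g-h)=-\tau|s_g|/2. \tag{2}$$

We call the triple $(s,z,h)$ constructed in Appendix A.1 the *plan* of the law. It is found by monotone root searches.

Before arrival $t$, the seller forms $\hat o_t(\phi)=\operatorname{Proj}(-\hat\gamma_t^\top\phi/(2\hat b_t),I)$ from its current estimates. It then computes the plan $(\hat s_t,\hat z_t,\hat h_t)$ of the empirical law of $(\hat o_t(\phi_j),g_j)_{j<t}$. Until all groups have appeared, it uses zero shifts and sets $\hat z_{g,t}$ and $\hat h_t$ to the midpoint of $I$.

Each round has a *base price* $u_t$ and an *offset* $a_t$. The offset is the part of the price charged to the tolerance. The queue records group imbalance in the remainder $y_t=u_t-a_t$:

$$Z_{g,t}=N_g(t)(\bar y_{g,t}-\bar y_t).$$

Let $\hat\pi_t=(N_g(t)/t)_g$. The usual update for a running covariance gives

$$Z_t=Z_{t-1}+v_t(y_t-\bar y_{t-1}),\qquad v_t=\tfrac{t-1}{t}(\mathbf e_{g_t}-\hat\pi_{t-1}). \tag{3}$$

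The price correction $k_t$ comes from a barrier function:

$$\Phi_B(Z)=\Big(1-\frac{\|Z\|^2}{(B+\sqrt B)^2}\Big)^{-1},\qquad \lambda_t=\nabla\Phi_{B_t}(Z_{t-1}),\qquad k_t=-\langle\lambda_t,v_t\rangle .$$

Let $A_t$ be the sum of squared shock amplitudes through $t$. Round $t$ is a *shock round* if $A_{t-1}<S_t$. Set $I_t=J_t$ in shock rounds and whenever $\operatorname{dist}(\bar u_{t-1},\partial I)<2\delta_t+1/t$. Otherwise set $I_t=I$. The seller proposes

$$q_t=\hat o_t(\phi_t)+\hat s_{g_t,t}+k_t,\quad u_t'=\operatorname{Proj}(q_t,I_t),\quad a_t'=\operatorname{Proj}\big(\hat z_{g_t,t}-\hat h_t,[-\tfrac{\tau_t}2,\tfrac{\tau_t}2]\big). \tag{4}$$

It accepts the proposal only if the queue stays in its ball:

$$(u_t,a_t)=\begin{cases}(u_t',a_t')&\text{if }\|Z_{t-1}+v_t(u_t'-a_t'-\bar y_{t-1})\|\le B_t,\\(\bar u_{t-1},\bar a_{t-1})&\text{otherwise.}\end{cases} \tag{5}$$

The shock amplitude is $\beta_t=\operatorname{dist}(u_t,\partial I)/2$ in shock rounds and zero otherwise. Earlier shocks are repaid within each group, as in error-feedback quantization. With the balance $Y_{g,t}=\sum_{j\le t:g_j=g}(p_j-u_j)$, the posted price is

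$$p_t=u_t-\operatorname{Proj}(Y_{g_t,t-1},[-\beta_t,\beta_t])+\beta_t\zeta_t. \tag{6}$$

The estimates are updated by the RSD formula and a projected gradient step (Zinkevich, 2003):

$$\hat b_{t+1}=\operatorname{Proj}\Big(\frac{\sum_{j\le t}\beta_j\zeta_jD_j}{A_t},[\underline b,\overline b]\Big),\qquad \hat\gamma_{t+1}=\operatorname{Proj}\Big(\hat\gamma_t+\frac{D_t-\hat b_tp_t-\hat\gamma_t^\top\phi_t}{\sqrt t}\,\phi_t,\Gamma\Big). \tag{7}$$

**Algorithm 1** BRSD

1. Choose $\hat b_1\in[\underline b,\overline b]$ and $\hat\gamma_1\in\Gamma$. Set $\bar u_0=\bar y_0$ to the midpoint of $I$, and set $\bar a_0,A_0,Z_0,\hat\pi_0$ to zero.
2. For $t=1,2,\dots$:
   - Compute the plan and observe $(x_t,g_t)$.
   - Choose $(u_t,a_t)$ by (4) and (5).
   - Draw $\zeta_t$ and post the price (6).
   - Observe $D_t$, set $A_t=A_{t-1}+\beta_t^2$, and apply (3) and (7).

The algorithm uses neither $T$ nor $\pi_{\min}$.

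### 4.1 Disparity, estimation, and regret

**Theorem 1 (Pathwise fairness with small regret).** *BRSD posts prices in $I$ and satisfies the following for every $T$, with $C$ independent of $T$ and $\tau$.*

*(i) For every sequence of arrivals, demands, and signs in which all groups have appeared,*

$$\Delta_T\le(\tau-T^{-1/2})^++\frac{2T^\alpha}{\min_gN_g(T)}.$$

*In particular, if coverage holds at $T\ge(2/\pi_{\min})^4$, then*

$$\Delta_T\le\max\Big\{\tau,\ \frac{2}{\pi_{\min}}T^{-1+\alpha}\Big\}. \tag{8}$$

*(ii) Under (A1), for arbitrary adaptive arrivals, $\mathbb E(\hat b_{T+1}-b)^2\le C/S_T$.*

*(iii) Under (A1) and (A2), $R_T\le CS_T$.*

Part (i) replaces the right side of (1) by $O(\tau^2+T^{-2+2\alpha})$ and removes the expectation. Any fixed positive tolerance is eventually met without excess. Part (ii) is the estimation rate of FRSD. Neither part uses $\gamma\in\Gamma$, so neither needs an assumption beyond those behind (1).

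The regret in part (iii) is optimal for this estimation rate. The learning construction of Anonymous (2026, Theorem 4 and Appendix A.4) gives a Gaussian family on which worst-case regret times worst-case slope MSE is bounded below by a positive constant. All groups there share an interior oracle price, so regret equals fair regret. The bound persists for i.i.d. group labels, which act only as independent randomization. Our constants are uniform over that family.

The proof of (iii) shows that corrections and rejections together cost order $\sum_tB_t^{-2}$, the same order as exploration. The next result shows that a change of algorithm is necessary. Call an instance *contextual* if the oracle price is not almost surely constant within some group.

**Proposition 1 (FRSD has linear fair regret).** *Consider a contextual instance satisfying (A1) and (A2), with bounded noise and a positive definite second-moment matrix for FRSD's regressors. FRSD with $\tau=0$, $\alpha\in(0,1/4]$, and any positive fairness weight has $\liminf_TR_T/T>0$.*

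### 4.2 Known audit windows

For fixed $\tau>0$, inequality (8) already meets the requirement. At $\tau=0$ the seller can do better if it knows that disparity is examined only at times $T-m,\dots,T$.

**Theorem 2 (Disparity in a known window).** *Let $\tau=0$ and assume (A1) and (A2). There are $C,T_0$ such that, for all $T\ge T_0$ and integers $0\le m\le T/2$, a design that knows $T$, $m$, and $\pi_{\min}$ has $R_T\le CS_T$ and slope MSE at most $C/S_T$. With probability at least $1-e^{-S_T}$ it satisfies*

$$\max_{T-m\le t\le T}\Delta_t\le\begin{cases}0,&m\le S_T,\\[2pt] \dfrac CT\sqrt{m/S_T},&m>S_T.\end{cases}$$

*If $K=2$ and $m=0$, the same regret and MSE bounds are attainable with $\Delta_T=0$ on every path with coverage at $T$.*

### 4.3 Disparity lower bound

**Theorem 3 (Disparity lower bound).** *Let $\tau=0$. Fix a contextual instance satisfying (A2) and a constant $\Lambda>0$. There are $c,C,T_0>0$ such that the following hold for $T\ge T_0$ and every policy with $R_T\le\Lambda S_T$. The policy may know $T$, $m$, demand, and the arrival law.*

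*(i) If $CS_T\le m\le T/2$, then*

$$\max_{T-m\le t\le T}(\mathbb E\Delta_t^2)^{1/2}\ge\frac cT\sqrt{m/S_T}.$$

*(ii) If $K\ge3$, then $\mathbb E[\Delta_T^2\,\mathbf 1\{\text{coverage at }T\}]\ge e^{-CS_T}$.*

Take $m=\lfloor T/2\rfloor$. Any single policy with $R_T=O(S_T)$ at all horizons then has $\limsup_TT^{1-\alpha}(\mathbb E\Delta_T^2)^{1/2}>0$. So the pathwise rate (8) cannot be improved even in root mean square. Table 1 collects the rates.

Table 1: Optimal root-mean-square disparity on contextual instances at $\tau=0$, subject to fair regret $O(S_T)$, where $S_T\asymp T^{1-2\alpha}$.

| Audit time | Optimal disparity |
|---|---|
| Unknown | $\Theta(T^{-1+\alpha})$ |
| In the last $m$ rounds, $CS_T\le m\le T/2$ | $\Theta(T^{-1}\sqrt{m/S_T})$ |
| Known, $K\ge3$ | $\exp(-\Theta(S_T))$ |
| Known, $K=2$, under coverage | $0$ |

## 5 DISCUSSION

Only the regret part of Theorem 1 uses random arrivals, and some such assumption is necessary. Under coverage alone, vanishing disparity forces linear fair regret in the worst case (Appendix A.8).

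Our bounds match in order, and in the order of the exponent for a known audit time. We have not identified the constants or evaluated BRSD numerically. The regret constant depends on $\alpha$, on the group shares, and on how often fair prices stay away from the boundary of $I$.

## 6 CONCLUSION

Group-average prices in a pricing experiment can be kept much closer than the sampling scale $T^{-1/2}$, on every path, without changing the optimal order of regret or estimation error. The remaining disparity is determined by the regret budget and by what the seller knows about the audit time.

## A PROOFS AND ADDITIONAL RESULTS

We first compare the benchmark with the plan. We then prove the upper bounds, the lower bounds, and the result on FRSD. Positive constants $c,C$ may change between lines and never depend on $t,T,m$, or $\tau$. We often use $T^{2\alpha}\le\sqrt T\le16S_T$.

### A.1 The plan and the benchmark

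**Proof of Lemma 1.** Put $\nu_g=F_g(0)$, $\nu_-=\min_g\nu_g$, and $\nu_+=\max_g\nu_g$. Within group $g$, let $r_-=\underline p-\operatorname{ess\,sup}o$ and $r_+=\overline p-\operatorname{ess\,inf}o$, so that $-1\le r_-\le0\le r_+\le1$. For $0<r<r_+$ and for $r_-<r<0$, the point $o+r$ is interior to $I$ with positive probability. Hence $F_g$ is a continuous increasing bijection from $[r_-,r_+]$ onto $I$.

For $h\in[\nu_-,\nu_+]$, set $z_g(h)=\operatorname{Proj}(\nu_g,[h-\tau/2,h+\tau/2])$ and $s_g(h)=F_g^{-1}(z_g(h))$. The continuous function $\sum_g\pi_gs_g(h)$ is nonpositive at $\nu_-$ and nonnegative at $\nu_+$. Take its smallest zero. If $s_g>0$, then $z_g>\nu_g$, so $z_g=h-\tau/2$. The case $s_g<0$ is symmetric. This proves (2). Also $z_g\in[\nu_-,\nu_+]$. □

For $w\in\mathbb R^K$, write $\operatorname{range}(w)=\max_gw_g-\min_gw_g$. Since $\sum_g\pi_gs_g=0$, we may center $w$ at its midrange and $z$ at $h$. Then (2) gives

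$$\sum_g\pi_gs_g(w_g-z_g)\ge-\tfrac12(\operatorname{range}(w)-\tau)^+. \tag{9}$$

Under (A2), $(s,z,h)$ and $F_g$ will refer to the true law, and $f_t=\operatorname{Proj}(o_t+s_{g_t},I)$.

**Interior mass.** There is $\rho\in(0,1)$, independent of $\tau$, such that

$$\Pr\big(o_t+s_g\in[\underline p+\rho,\overline p-\rho]\mid g_t=g\big)\ge\rho\quad\text{for all }g. \tag{10}$$

Indeed, (A2) makes $[\nu_-,\nu_+]$ interior to $I$, and $s_g$ lies in the compact set $F_g^{-1}([\nu_-,\nu_+])$. For each $r$ in this set, $o+r$ is interior with positive probability. This follows from (A2) if $r=0$ and from the preceding proof otherwise. So (10) holds with some $\rho$ for all shifts near $r$, and a finite cover gives a uniform $\rho$.

Monotonicity and (10) give $|F_g(s_g+r)-z_g|\ge\rho\min\{|r|,\rho\}$. With $\kappa=\rho^2/3$, it follows that

$$r\,(F_g(s_g+r)-z_g)\ge\kappa r^2\qquad(|r|\le3). \tag{11}$$

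**Loss decomposition.** Define $\ell_t(p)=(p-o_t-s_{g_t})^2-(f_t-o_t-s_{g_t})^2$. For $p\in I$ and $q\in\mathbb R$,

$$(p-o_t)^2-(f_t-o_t)^2=\ell_t(p)+2s_{g_t}(p-f_t), \tag{12}$$

$$(p-f_t)^2\le\ell_t(p)\le4,\qquad \ell_t(\operatorname{Proj}(q,I))\le(q-o_t-s_{g_t})^2. \tag{13}$$

The lower bound in (13) is the projection inequality. For the last bound, either $\operatorname{Proj}(q,I)=f_t$, or projection does not increase the distance from $q$ to $o_t+s_{g_t}$.

**Lemma 2 (Benchmark comparison).** *Assume (A2). For any policy, put $U_T=\sum_{t\le T}\mathbb E(p_t-f_t)^2$. Then*

$$\frac{R_T}{|b|}\le\sum_{t\le T}\mathbb E\big[\ell_t(p_t)+2s_{g_t}(p_t-f_t)\big]+C\sqrt T, \tag{14}$$

$$U_T\le\frac{R_T}{|b|}+T\,\mathbb E(\Delta_T-\tau)^++C\sqrt T. \tag{15}$$

*Proof.* Let $V=\mathbb E(f_t-o_t)^2$. For any path in $I^T$, inequality (9) gives

$$\sum_ts_{g_t}(p_t-z_{g_t})=\sum_gN_g(T)s_g(\bar p_{g,T}-z_g)\ge-\tfrac T2(\Delta_T-\tau)^+-\sum_g|N_g(T)-\pi_gT|.$$

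Also $\mathbb E[s_{g_t}(f_t-z_{g_t})]=0$. By (12) and (13), every random path, even an anticipating one, therefore satisfies

$$\mathbb E\sum_t(p_t-o_t)^2\ge TV+U_T-T\,\mathbb E(\Delta_T-\tau)^+-C\sqrt T. \tag{16}$$

In particular, $\mathbb E\sum_t(p_t^F-o_t)^2\ge TV-C\sqrt T$. With (12), this proves (14).

For the reverse comparison, start from the path $(f_t)$. Move the prices of each observed group $g$ in one direction inside $I$ until their mean is $z_g$. The resulting path has disparity at most $\tau$. The total displacement is $\sum_g|\sum_{t:g_t=g}(f_t-z_g)|$, whose expectation is at most $C\sqrt T$. Each unit of displacement adds at most 2 to the squared distance from the oracle path. Thus $\mathbb E\sum_t(p_t^F-o_t)^2\le TV+C\sqrt T$, and (16) gives (15). □

### A.2 Proof of Theorem 1(i) and (ii)

**Invariants.** We claim that on every path, for all $t\ge1$,

$$\|Z_t\|\le B_t,\quad |a_t|\le\tau_t/2,\quad \bar u_t\in J_t,\quad |Y_{g,t}|\le\tfrac14,\quad S_t\le A_t\le S_t+\tfrac1{16}. \tag{17}$$

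We argue by induction, using that $B_t$, $\tau_t$, and $J_t$ are nondecreasing and that $\bar u_0\in J_1$.

- An accepted proposal satisfies the queue bound by (5). A rejection gives $y_t=\bar y_{t-1}$, so $Z_t=Z_{t-1}$.
- Each offset is either projected onto $[-\tau_t/2,\tau_t/2]$ or is an average of earlier offsets.
- If $I_t=J_t$, then $u_t\in J_t$ in both cases of (5), so $\bar u_t\in J_t$. Otherwise $\bar u_{t-1}$ has margin at least $2\delta_t+1/t$, and the mean moves by at most $1/t$.
- We have $\beta_t\le1/4$ and $|Y_{g_t,t}|\le(|Y_{g_t,t-1}|-\beta_t)^++\beta_t=\max\{|Y_{g_t,t-1}|,\beta_t\}$.
- In a shock round $u_t\in J_t$, so $\delta_t^2\le\beta_t^2\le1/16$, while $S_{t-1}\le A_{t-1}<S_t$. In other rounds $A_t=A_{t-1}\ge S_t$.

Finally, $|p_t-u_t|\le2\beta_t\le\operatorname{dist}(u_t,\partial I)$, so $p_t\in I$.

**Disparity.** By the definitions,

$$\bar p_{g,T}=\bar y_T+\bar a_{g,T}+\frac{Z_{g,T}+Y_{g,T}}{N_g(T)}. \tag{18}$$

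Subtracting this identity for two groups gives

$$\Delta_T\le\tau_T+\frac{\sqrt2\,T^\alpha+1/2}{\min_gN_g(T)},$$

which implies the first claim. If $T\ge(2/\pi_{\min})^4$, then $2T^{\alpha-1}/\pi_{\min}\le T^{-1/2}$. Considering $\tau\ge T^{-1/2}$ and $\tau<T^{-1/2}$ separately yields (8).

**Estimation.** Both $\beta_t$ and $\tilde p_t=p_t-\beta_t\zeta_t$ are $\mathcal H_t$-measurable. By (A1),

$$M_t:=\beta_t\zeta_tD_t-b\beta_t^2=\beta_t\zeta_t(b\tilde p_t+\gamma^\top\phi_t+\varepsilon_t)$$

is a martingale difference with $\mathbb EM_t^2\le C\,\mathbb E\beta_t^2$. Projection cannot increase the error, and $S_T\le A_T\le2S_T$. Therefore

$$\mathbb E(\hat b_{T+1}-b)^2\le S_T^{-2}\,\mathbb E\Big(\sum_tM_t\Big)^2\le CS_T^{-2}\,\mathbb EA_T\le C/S_T.\qquad\square$$

### A.3 Accuracy of the estimated plan

**Lemma 3 (Plan error).** *Assume (A1) and (A2). Suppose that prices lie in $I$, that $\hat\gamma_t$ follows (7), and that $\mathbb E(\hat b_t-b)^2\le Ct^{-1/2}$ for $t\le T$. There are $\mathcal F_{t-1}$-measurable $\omega_t\ge0$ with $\sum_{t\le T}\mathbb E\omega_t^2\le C\sqrt T$ such that*

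$$\mathbb E[(\hat o_t(\phi_t)-o_t)^2\mid\mathcal F_{t-1}]\le\omega_t^2,\qquad \|\hat\pi_{t-1}-\pi\|+\|\hat s_t-s\|+\|\hat z_t-z\|\le C\omega_t, \tag{19}$$

$$\sum_g\pi_gs_g(\hat z_{g,t}-z_g)\le C\omega_t^2. \tag{20}$$

BRSD meets the slope hypothesis by Theorem 1(ii).

*Proof.* **Prediction.** Let $w_t=(\hat\gamma_t-\gamma)^\top\phi_t$. The residual in (7) equals $-w_t+(b-\hat b_t)p_t+\varepsilon_t$ and has bounded second moment. Twice its expected product with $w_t$ is at most $-\mathbb Ew_t^2+Ct^{-1/2}$. Hence

$$\mathbb E\|\hat\gamma_{t+1}-\gamma\|^2\le\mathbb E\|\hat\gamma_t-\gamma\|^2-t^{-1/2}\,\mathbb Ew_t^2+C/t.$$

Multiply by $\sqrt t$ and sum by parts. Since $\Gamma$ is bounded, $\sum_t\mathbb Ew_t^2\le C\sqrt T$. Because $o_t\in I$,

$$|\hat o_t(\phi_t)-o_t|\le\frac{|w_t+2o_t(\hat b_t-b)|}{2|\hat b_t|}.$$

Thus $\sum_t\mathbb E(\hat o_t(\phi_t)-o_t)^2\le C\sqrt T$.

**Sampling.** Consider the functions

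$$(\phi,g')\mapsto\mathbf 1\{g'=g\}\big(\operatorname{Proj}(\operatorname{Proj}(\vartheta^\top\phi,I)+r,I)-\underline p\big).$$

Here $g$ is any group, $|r|\le1$, and $\vartheta$ ranges over a fixed ball containing all possible values of $-\hat\gamma_t/(2\hat b_t)$. Let $W_n$ be the largest absolute difference between their empirical means after $n$ arrivals and their expectations, and let $W_0=1$.

For a $[0,1]$-valued class that is uniformly Lipschitz in a bounded finite-dimensional parameter, this largest difference has second moment $O(1/n)$ (van der Vaart & Wellner, 1996, Theorem 2.14.1). So $\mathbb EW_n^2\le C/n$. Define

$$\omega_t=\mathbb E[(\hat o_t(\phi_t)-o_t)^2\mid\mathcal F_{t-1}]^{1/2}+W_{t-1}.$$

Then $\sum_t\mathbb E\omega_t^2\le C\sqrt T$. Taking $r=1$ shows that $|\hat\pi_{g,t-1}-\pi_g|\le\omega_t$.

If some group is unseen, then $\omega_t\ge\pi_{\min}$, and the remaining claims follow from boundedness. Otherwise, drop the time index and let $\hat F_g$ be the function defining the empirical plan. On $[-1,1]$ it is within $2W/\pi_g$ of its population version with the same $\hat o$. That version is within $\omega/\pi_g$ of $F_g$. Hence $|\hat F_g-F_g|\le C\omega$ on $[-1,1]$.

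**Stability.** Put $r=\hat s-s$. Then

$$\hat z_g-z_g=F_g(s_g+r_g)-z_g+O(\omega),\qquad\text{so}\qquad\|\hat z-z\|\le\|r\|+C\omega.$$

Both $z$ and $\hat z$ have range at most $\tau$. Applying (9) to each plan gives

$$X:=\sum_g\pi_gs_g(\hat z_g-z_g)\ge0,\qquad \hat X:=\sum_g\hat\pi_g\hat s_g(z_g-\hat z_g)\ge0.$$

By (11),

$$0\le X\le X+\hat X=-\sum_g\pi_gr_g(\hat z_g-z_g)+\sum_g(\pi_g-\hat\pi_g)\hat s_g(\hat z_g-z_g)\le-\kappa\pi_{\min}\|r\|^2+C\omega\|r\|+C\omega^2.$$

This forces $\|r\|\le C\omega$, and then $X\le C\omega^2$. □

### A.4 Drift of the barrier

**Lemma 4 (Barrier drift).** *Assume the setting of Lemma 3. Suppose that round $t\ge2$ follows (3)–(5) with a radius $B\ge36$ in place of $B_t$, with $I_t\in\{I,J_t\}$, and with $\|Z_{t-1}\|\le B$. Then a rejection implies $\|\lambda_t\|\ge1/5$, and*

$$\mathbb E[\Phi_B(Z_t)-\Phi_B(Z_{t-1})\mid\mathcal F_{t-1}]\le-c\|\lambda_t\|^2+C(\omega_t^2+\delta_t^2+B^{-2}), \tag{21}$$

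*where $c,C$ do not depend on $B$.*

*Proof.* Write $Z=Z_{t-1}$, $\lambda=\lambda_t$, $\Phi=\Phi_B$, and $\bar B=B+\sqrt B$. The proposed increment $\xi=v_t(u_t'-a_t'-\bar y_{t-1})$ has norm at most $2\sqrt2<3$. From $\lambda=2\Phi(Z)^2Z/\bar B^2$ we get

$$\frac{\|Z\|}{2(\bar B-\|Z\|)^2}\le\|\lambda\|\le\frac{2\|Z\|}{(\bar B-\|Z\|)^2}\le2.$$

In particular, $|k_t|<3$. A rejection requires $\|Z\|>B-3$, and then $\|\lambda\|\ge(B-3)/(2(\sqrt B+3)^2)\ge1/5$. On rejection we also have $\|Z_t\|\le B<\|Z+\xi\|<\bar B$. So $\Phi(Z_t)\le\Phi(Z+\xi)$ in both cases of (5).

**Second-order term.** The Hessian at $Z'$ is $2\Phi(Z')^2\mathrm{Id}/\bar B^2+8\Phi(Z')^3Z'Z'^\top/\bar B^4$. Its norm is at most $10\Phi(Z')^3/\bar B^2$. Since $\bar B-\|Z\|\ge6$, every $Z'$ within distance 3 of $Z$ has $\Phi(Z')\le4\Phi(Z)$. Taylor's theorem gives

$$\Phi(Z_t)-\Phi(Z)\le\langle\lambda,\xi\rangle+C\Phi(Z)^3/\bar B^2. \tag{22}$$

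If $\Phi(Z)\ge2$, then $\|Z\|^2\ge\bar B^2/2$, so $\|\lambda\|^2\ge2\Phi(Z)^4/\bar B^2$. For any $\eta\in(0,1/2]$, splitting at $\Phi(Z)=1/\eta$ therefore gives

$$\Phi(Z)^3/\bar B^2\le\eta\|\lambda\|^2+\eta^{-3}B^{-2}. \tag{23}$$

**First-order term.** We have $\langle\lambda,\xi\rangle=-k_t(u_t'-a_t'-\bar y_{t-1})$, and $k_t$ is determined by $\mathcal F_{t-1}$ and $g_t$. Projections onto $I_t$ and $I$ differ by at most $2\delta_t$. The offset $a_t'$ differs from $\hat z_{g_t,t}-\hat h_t$ by at most $t^{-1/2}/2\le2\delta_t$. By (19),

$$\mathbb E[u_t'-a_t'-\bar y_{t-1}\mid\mathcal F_{t-1},g_t=g]=\big(F_g(s_g+k_t)-z_g\big)+(\hat h_t-\bar y_{t-1})+O(\omega_t+\delta_t).$$

The middle term is bounded and does not depend on $g$. Moreover,

$$|\mathbb E[k_t\mid\mathcal F_{t-1}]|\le|\langle\lambda,\pi-\hat\pi_{t-1}\rangle|\le C\omega_t\|\lambda\|.$$

Hence (11) gives

$$\mathbb E[\langle\lambda,\xi\rangle\mid\mathcal F_{t-1}]\le-\kappa\,\mathbb E[k_t^2\mid\mathcal F_{t-1}]+C\|\lambda\|(\omega_t+\delta_t).$$

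The coordinates of $Z$, and so of $\lambda$, sum to zero. Therefore

$$\mathbb E[k_t^2\mid\mathcal F_{t-1}]\ge\frac{\pi_{\min}}4\sum_g(\lambda_g-\langle\lambda,\hat\pi_{t-1}\rangle)^2\ge\frac{\pi_{\min}}4\|\lambda\|^2.$$

Insert these bounds into (22), take a sufficiently small constant $\eta$ in (23), and apply Young's inequality. This proves (21). □

### A.5 Proof of Theorem 1(iii)

**Corrections and rejections.** The first $\lceil36^{1/\alpha}\rceil$ rounds contribute a constant to each sum below. Sum (21) over the later rounds. The barrier is positive, is nonincreasing in $B$, and is bounded by a constant at the start of the sum. Since $B_t^{-2}=16\delta_t^2$, Lemma 3 gives $\sum_t\mathbb E\|\lambda_t\|^2\le CS_T$. By Lemma 4 and (19),

$$\mathbb E\,\#\{\text{rejections}\}\le CS_T,\qquad\sum_t\mathbb E(q_t-o_t-s_{g_t})^2\le CS_T. \tag{24}$$

In an accepted round, $|u_t-f_t|\le|q_t-o_t-s_{g_t}|+2\delta_t$. Thus

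$$\sum_t\mathbb E(u_t-f_t)^2\le CS_T. \tag{25}$$

**Shock rounds.** The indicator $\chi_t$ of a shock round is $\mathcal F_{t-1}$-measurable, and

$$\chi_t\operatorname{dist}(f_t,\partial I)^2\le8\beta_t^2+2(u_t-f_t)^2.$$

By (10), the left side has expectation at least $\rho^3\,\mathbb E\chi_t$. Then (17) and (25) give $\sum_t\mathbb E\chi_t\le CS_T$.

**Rounds with the mean near the boundary.** Distance to $\partial I$ is concave on $I$. So by (10), $\mu=\mathbb Ef_t$ is at distance at least $\rho^2$ from $\partial I$. After a constant number of rounds, $\operatorname{dist}(\bar u_{t-1},\partial I)<2\delta_t+1/t$ therefore implies $|\bar u_{t-1}-\mu|\ge\rho^2/2$.

Hardy's inequality states that $\sum_{t\le T}\bar w_t^2\le4\sum_{t\le T}w_t^2$ for any real sequence. Applying it to $u_t-f_t$ gives

$$\sum_t\mathbb E(\bar u_t-\mu)^2\le8\sum_t\mathbb E(u_t-f_t)^2+2\sum_t\frac1t\le CS_T.$$

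By Markov's inequality, the expected number of these rounds is at most $CS_T$.

In any round outside these three classes, $p_t=\operatorname{Proj}(q_t,I)$. So (13) and (24) yield

$$\sum_{t\le T}\mathbb E\,\ell_t(p_t)\le CS_T. \tag{26}$$

**The linear term.** By (18),

$$\sum_ts_{g_t}p_t=\sum_gs_g(Z_{g,T}+Y_{g,T})+\bar y_T\sum_ts_{g_t}+\sum_ts_{g_t}a_t.$$

The first term is $O(T^\alpha)$. The second has expectation $O(\sqrt T)$, because $\bar y_T$ is bounded and the $s_{g_t}$ are i.i.d. with mean zero.

In the third term, replace $a_t$ by $\hat z_{g_t,t}-\hat h_t$. The error is at most $t^{-1/2}$ in an accepted round and at most 1 in a rejected round. By (24), its expected total is $O(S_T)$. Using $\sum_g\pi_gs_g=0$ and (20),

$$\mathbb E[s_{g_t}(\hat z_{g_t,t}-\hat h_t)]\le\sum_g\pi_gs_gz_g+C\,\mathbb E\omega_t^2=\mathbb E[s_{g_t}f_t]+C\,\mathbb E\omega_t^2.$$

Hence $\sum_t\mathbb E[s_{g_t}(p_t-f_t)]\le CS_T$. Combining this with (14) and (26) proves the claim. □

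### A.6 Proof of Theorem 2

At $\tau=0$ all offsets vanish and $z_g=h$, so $\mathbb E[s_{g_t}f_t]=0$. Also $\sum_ts_{g_t}p_t\le T\Delta_T+\bar p_T\sum_ts_{g_t}$. Thus (14) becomes

$$R_T/|b|\le\sum_t\mathbb E\,\ell_t(p_t)+2T\,\mathbb E\Delta_T+C\sqrt T. \tag{27}$$

Let $L=\lceil256S_T/\pi_{\min}\rceil$ and $n=T-m-L$. For large $T$ we have $n\ge T/4$. Run BRSD through round $n$ and use no shocks afterward, while continuing the updates (7). The slope MSE after round $n$ is at most $C/S_n\le C/S_T$, so Lemma 3 applies through $T$. By (26) and (13), the first $n+L$ rounds contribute $O(S_T)$ to the sum in (27).

**Settlement.** Define the debt of group $g$ at time $t$ as $\sum_{j\le t:g_j=g}(p_j-\bar u_n)$. At time $n$ it equals $Z_{g,n}+Y_{g,n}$, which is at most $2T^\alpha$ in absolute value. In each of the next $L$ rounds, post the projection onto $I$ of $\bar u_n$ minus the arriving group's debt.

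Since $\bar u_n\in J_n$, each arrival either clears its group's debt or reduces its absolute value by at least $T^{-\alpha}/2$. So $\lceil4T^{2\alpha}\rceil\le128S_T$ arrivals per group suffice. Each group's count in these rounds is binomial with mean at least $256S_T$. By the Chernoff bound, all debts are cleared except with probability $Ke^{-32S_T}$. On this event, every group mean equals $\bar u_n$ at time $T-m$.

If settlement fails, post any feasible prices. This contributes $O(1)$ to (27).

**The case $m\le S_T$.** After a successful settlement, post $\bar u_n$ until the end. Disparity stays zero, and these rounds add at most $4S_T$ to (27).

**The case $m>S_T$.** After a successful settlement, redefine $u_j=y_j=p_j$ for all past rounds, so that $Z_{T-m}=0$. Resume (3)–(5) with $I_t=I$, $p_t=u_t$, and the constant radius $B=36\sqrt{m/S_T}$.

Success is $\mathcal F_{T-m}$-measurable, so we may sum (21) on that event. Since $\Phi_B(0)=1$ and $m/B^2\le S_T$, the bounds (24) hold for these rounds. By (13), they add $O(S_T)$ to the sum in (27).

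Whenever coverage holds at a time $t$ in the window,

$$\Delta_t\le\frac{2B}{\pi_{\min}t}\le\frac{4B}{\pi_{\min}T}.$$

Since $\pi_g>\pi_{\min}$, coverage fails somewhere in the window with probability at most $KTe^{-cT}$. For large $T$, the two failure probabilities sum to at most $e^{-S_T}$. Finally, $T\,\mathbb E\Delta_T\le CB\le C\sqrt T$, so (27) gives $R_T\le CS_T$.

**Two groups and $m=0$.** Replace settlement by the following rule: post the price in $I$ that brings the arriving group's mean closest to the other group's mean.

Suppose coverage holds at $T$. For large $T$, both counts at time $n$ are at least $\pi_{\min}T/2$. By Theorem 1(i), $\Delta_n\le4T^{\alpha-1}/\pi_{\min}$. By (18), both means are within that same distance of $\bar u_n\in J_n$. For large $T$ they are therefore at least $\delta_T$ from $\partial I$.

Under the rule, both means stay between their values at time $n$. Each arrival either closes the gap or reduces it by at least $\delta_T/T$, and a closed gap stays closed. Since $L\ge16T^{2\alpha}/\pi_{\min}$, we obtain $\Delta_T=0$. Coverage fails with probability at most $2e^{-cT}$, so (27) again gives $R_T\le CS_T$. □

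### A.7 Proof of Theorem 3

At $\tau=0$, every group has $\mathbb E[f_t\mid g_t]=h$, and $h$ is interior. If $f_t=h$ almost surely, then $o_t=h-s_{g_t}$ almost surely. A contextual instance therefore has $\operatorname{Var}(f_t)>0$. Put $c_0=\pi_{\min}^2\operatorname{Var}(f_t)/16$.

For the given policy, define $Z_t$ with $y_t=p_t$. Then $\|Z_t\|\le t\Delta_t$, and by (3) the increment is $\xi_t=v_t(p_t-\bar p_{t-1})$.

**Moments of the increment.** For large $t$, coverage holds at $t-1$ with probability at least $1/2$. On that event $\|v_t\|\ge\pi_{\min}/2$, whichever group arrives. We also have

$$(p_t-\bar p_{t-1})^2\ge\tfrac12(f_t-\bar p_{t-1})^2-(p_t-f_t)^2,\qquad\mathbb E[(f_t-\bar p_{t-1})^2\mid\mathcal F_{t-1}]\ge\operatorname{Var}(f_t).$$

Since $\|v_t\|^2\le2$, these facts give

$$\mathbb E\|\xi_t\|^2\ge c_0-2\,\mathbb E(p_t-f_t)^2. \tag{28}$$

The conditional mean is

$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=\tfrac{t-1}t(\pi-\hat\pi_{t-1})(h-\bar p_{t-1})+\mathbb E[v_t(p_t-f_t)\mid\mathcal F_{t-1}].$$

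Consequently,

$$\mathbb E\big\|\mathbb E[\xi_t\mid\mathcal F_{t-1}]\big\|^2\le\frac2{t-1}+4\,\mathbb E(p_t-f_t)^2. \tag{29}$$

**Part (i).** Let $X=T\max_{T-m\le t\le T}(\mathbb E\Delta_t^2)^{1/2}$, and take $T$ large enough that $S_T\ge1$. If $X\ge\sqrt T$, the claim holds. Otherwise (15) gives $U_T\le\Lambda'S_T$ for a constant $\Lambda'$.

Sum the identity $\|Z_t\|^2-\|Z_{t-1}\|^2=\|\xi_t\|^2+2\langle Z_{t-1},\xi_t\rangle$ over $T-m<t\le T$ and take expectations. By (28), (29), and Cauchy–Schwarz,

$$X^2\ge c_0m-2U_T-2X\sqrt{m(2+4U_T)}.$$

For $m\ge4\Lambda'S_T/c_0$, this gives $c_0m/2\le X^2+CX\sqrt{mS_T}$. One of the two terms on the right is at least $c_0m/4$. In either case $X\ge c\sqrt{m/S_T}$.

**Part (ii).** If the expectation in (ii) is at least $1/T$, the claim holds. Otherwise $\mathbb E\Delta_T\le T^{-1/2}+Ke^{-cT}$, and (15) again gives $U_T\le\Lambda'S_T$ for a constant $\Lambda'$.

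Put $M=\lceil4\Lambda'S_T/c_0\rceil=o(T)$. Some $t\in(T-M,T]$ has $\mathbb E(p_t-f_t)^2\le c_0/4$. By (28), $\mathbb E\|\xi_t\|^2\ge c_0/2$. Since $\|\xi_t\|^2\le2\|Z_t\|^2+2\|Z_{t-1}\|^2$, one of $j\in\{t-1,t\}$ satisfies $\mathbb E\Delta_j^2\ge c_0/(8T^2)$.

Let $\mathcal E$ be the event that $N_g(j)\ge\pi_{\min}T$ for all $g$. Because $j=T-o(T)$ and $\pi_g>\pi_{\min}$, it fails with probability at most $Ke^{-cT}$. So $\mathbb E[\Delta_j^2\mathbf 1_{\mathcal E}]\ge c_0/(16T^2)$ for large $T$.

Given $\mathcal F_j$, choose two groups attaining $\Delta_j$ and a third group. With conditional probability at least $\pi_{\min}^M$, all remaining arrivals belong to the third group. The two chosen means then do not change, so $\Delta_T\ge\Delta_j$. Since $\mathcal E$ implies coverage at $T$,

$$\mathbb E[\Delta_T^2\,\mathbf 1\{\text{coverage at }T\}]\ge\frac{c_0\,\pi_{\min}^M}{16T^2}\ge e^{-CS_T}.\qquad\square$$

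### A.8 Two sources of linear fair regret

**Proof of Proposition 1.** At $\tau=0$, FRSD's queues are $Q_{g,t}=\sum_{j<t}|\bar p_{g,j}-\bar p_j|$. We use two facts from Anonymous (2026, Appendix E.7, equation (88) and the final paragraph). Under our hypotheses, almost surely $\Delta_T\to0$, and there is a finite path-dependent $C'$ with

$$|p_t-\bar p_{t-1}|\le C'\big((1+Q_{g_t,t})^{-1}+t^{-\alpha}\big).$$

If all queues diverge, then $p_t-\bar p_{t-1}\to0$. Suppose instead that the queue of some group $g$ is bounded. With $Z_t$ as in Appendix A.7, this gives $\sum_t|Z_{g,t}|/t<\infty$. Almost surely $|v_{g,t}|\ge\pi_{\min}/2$ for all large $t$, so (3) gives $\sum_t|p_t-\bar p_{t-1}|/t<\infty$. Kronecker's lemma then gives $T^{-1}\sum_{t\le T}|p_t-\bar p_{t-1}|\to0$.

This last limit thus holds in both cases. By bounded convergence, $\sum_t\mathbb E(p_t-\bar p_{t-1})^2=o(T)$ and $\mathbb E\Delta_T\to0$. Since $\mathbb E(f_t-\bar p_{t-1})^2\ge\operatorname{Var}(f_1)$, the triangle inequality yields $U_T\ge(\operatorname{Var}(f_1)-o(1))T$. By (15),

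$$\liminf_TR_T/T\ge|b|\operatorname{Var}(f_1)>0.\qquad\square$$

**Arbitrary arrivals.** Take $\tau=0$, two groups with constant oracle prices $o_A\ne o_B$ in $I$, and $T$ divisible by 4. Let the groups alternate for $T/2$ rounds, after which only $A$ or only $B$ arrives. Both sequences have coverage with $\pi_{\min}=1/4$. For every price path,

$$\sum_t(p_t-o_t)^2-\sum_t(\bar o_T-o_t)^2=\sum_t(p_t-\bar o_T)^2+2\sum_gN_g(T)(\bar o_T-o_g)(\bar p_{g,T}-\bar p_T)\ge\sum_t(p_t-\bar o_T)^2-2T\Delta_T.$$

In particular, the benchmark is the constant price $\bar o_T$. Its values on the two sequences differ by $|o_A-o_B|/2$, while the first $T/2$ prices have the same law on both. On one of the sequences, therefore,

$$R_T/|b|+2T\,\mathbb E\Delta_T\ge T(o_A-o_B)^2/32.$$
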